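# The Cost of Inexact Simulation in Information Design with Framing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Dütting et al. (2025), a sender uses a framing to shape the receiver's prior and then signals as in Bayesian persuasion. She predicts the effect of a framing with a simulator, such as a language model. A main argument for designing framing and signaling jointly is that a simulation error of $\varepsilon$ costs only $O(\varepsilon)$ in utility. That bound is local to an interior optimum. We determine how far it extends.

With $n\ge3$ states, $m\ge3$ actions, generic receiver utilities, and all full-support priors inducible, the worst-case rate is exactly $\varepsilon^{1/(\min\{n,m\}-1)}$, and it occurs on an open set of instances. For arbitrary utilities and polyhedral belief spaces the loss is $O(\varepsilon^{1/n})$, which is tight for $m\ge n\ge3$. For convex belief spaces it can vanish arbitrarily slowly. In an explicit instance, securing half of the optimum requires $\varepsilon$ exponentially small in $n$. These results measure error in total variation. For generic utilities, accuracy in log-odds restores the linear rate on every space of full-support beliefs.

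## 1 Introduction

Bayesian persuasion [7] takes the receiver's prior as given. Dütting et al. [4] let the sender influence it through a *framing*, such as a slogan, and propose language models as simulators of the map from framings to priors. A simulator is never exact, so the sensitivity of the design to its errors is central to this proposal. They show that the sender's optimal utility is locally Lipschitz in the induced prior, in the interior of the simplex (their Theorem 2). They deduce that error $\varepsilon$ costs $O(\varepsilon)$ (their Corollary 3), with a constant that depends on the optimal induced prior.

However, the sender chooses that prior, and she may have good reason to push it toward the boundary. Consider a dealer whose cars come in $n$ grades. She would like to sell each grade under a label that it shares with some better cars. This costs her almost nothing if the buyer believes each grade to be much rarer than the one above it, because a sliver of the better stock then makes each label credible. Her best framings therefore induce priors proportional to $(1,\delta,\delta^2,\dots)$. A simulator that is accurate to two decimal places says almost nothing about the later entries of such a prior.

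We show that hierarchies of this kind govern the cost of simulation error, and we determine how deep they can be.

### 1.1 Summary of Our Contributions

**Problem Formulation:** Let $L(\varepsilon)$ be the minimax loss of a sender who knows each induced prior only up to total variation distance $\varepsilon$. She may randomize and use any finite signaling scheme, and the receiver best-responds exactly. As in [4], every action is strictly optimal at some belief. We call the receiver *nondegenerate* if, on each face of the simplex, every action that is optimal somewhere is strictly optimal somewhere. This holds for almost all utilities.

**An Exponential Lower Bound:** Theorem 1 gives an $n$-state instance with payoffs in $\{0,\frac13,\frac23,1\}$ and optimal value $1$, in which no sender can guarantee more than $(1+\ln(n/\varepsilon))/n$. An inverse-polynomial error can thus destroy almost all of the value.

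**Optimal Exponents:** Theorems 2–4 and Proposition 1 give the following rates for $n$ states and $m$ actions. Constants depend on the instance and the belief space.

| Belief space | Receiver | Upper bound, all instances | Lower bound, some instance |
|---|---|---|---|
| unconstrained | nondegenerate | $\varepsilon^{1/(\min\{n,m\}-1)}$ | matching, for $n,m\ge3$ |
| polyhedral | nondegenerate | $\varepsilon^{1/(n-1)}$ | matching, for $m\ge n\ge3$ |
| polyhedral | arbitrary | $\varepsilon^{1/n}$ | matching, for $m\ge n\ge3$ |
| unconstrained | arbitrary | $\varepsilon^{1/(m^2-m+1)}$ | $\varepsilon^{8/m^2}$, for $m=8,12,\dots$ and $n=m^2/8+3$ |
| convex | nondegenerate | no common rate | arbitrarily slow, for $n=m=3$ |

**What to Ask of a Simulator:** For nondegenerate receivers, error $\varepsilon$ in log-odds costs $O(\varepsilon)$ on every space of full-support beliefs (Theorem 5). If the space is also polyhedral, error $\varepsilon$ in pairwise comparison probabilities costs $O(\sqrt\varepsilon)$ (Corollary 1). Neither exponent depends on $n$ or $m$.

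### 1.2 Related Work

**Robustness to the prior.** Besides [4], the closest result is Proposition 1 of Zu, Iyer and Xu [11]. For a common prior with entries at least $p_0$, they bound the cost of obedience on an $\varepsilon$-ball by $4\varepsilon/(p_0^2D)$, where $D$ measures how easily actions are induced. They also give an instance with linear cost. Li and Lin [9] use a similar robustification for a subjective receiver prior. We borrow their device of mixing in strictly inducing beliefs and revealing the state with the leftover probability. In these works $p_0$ is a fixed parameter. Here the sender's own choice drives it to zero. Kosterina [8] studies worst-case persuasion with an unknown but exogenous receiver prior, and Alonso and Câmara [1] study known heterogeneous priors.

**Generic robustness.** Our nondegeneracy condition, and the reason it is generic, come from the study of tie-breaking by Lipnowski, Ravid and Shishkin [10]. Gradwohl, Hu and Smorodinsky [5] characterize robustness to perturbations of the receiver's utility.

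**Hierarchies of beliefs.** Our layered priors are in the spirit of lexicographic probability systems [2]. The determinant argument in Theorem 4 is standard for linear programs with a small parameter [6].

## 2 Model: Framing with an Inexact Simulator

**Persuasion.** An instance has states $\Omega=\{1,\dots,n\}$, a set $A$ of $m$ actions ($n,m\ge2$), a full-support sender prior $\mu_0$, and sender and receiver utilities $u,v:A\times\Omega\to[0,1]$. Let $\Delta^\circ$ be the set of full-support beliefs and $e_\omega$ the point mass on $\omega$. Products, quotients and inequalities of vectors are coordinatewise. Define

$$g_a(x)=\min_{b\ne a}\sum_\omega x(\omega)\big(v(a,\omega)-v(b,\omega)\big).$$

This function is positively homogeneous and superadditive, and $g_a(x)\ge-\|x\|_1$. Action $a$ is *optimal* at $x\ge0$ if $g_a(x)\ge0$, and *strictly optimal* if $g_a(x)>0$. Following [4], we always assume that each action is strictly optimal at some belief.

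A recommendation scheme $\pi$ is given by vectors $\pi_a=\pi(a|\cdot)\ge0$ that sum to the all-ones vector. It is *obedient* for a receiver prior $\mu$ if $g_a(\mu\pi_a)\ge0$ for all $a$. If followed, it gives the sender

$$W(\pi)=\sum_{\omega,a}\mu_0(\omega)\pi(a|\omega)u(a,\omega).$$

For any finite signaling scheme $\pi$, let $U(\mu,\pi)$ be the sender's utility when a receiver with prior $\mu\in\Delta^\circ$ best-responds, breaking ties in her favor. The resulting *action rule* $q(a|\omega)$ is obedient, and $U(\mu,\pi)=W(q)$. If $\pi$ is itself obedient, then $U(\mu,\pi)\ge W(\pi)$. Write $U^*(\mu)=\max_\pi U(\mu,\pi)$.

**Definition 1 (Nondegeneracy).** The receiver is *nondegenerate* if, for each $S\subseteq\Omega$, every action that is optimal at some belief supported in $S$ is strictly optimal at some belief supported in $S$.

Degeneracy means that $\max_{x\in\Delta(S)}g_a(x)=0$ for some $S$ and $a$. This maximum is continuous in $v$, and rises by $\tau$ when $\tau$ is added to $v(a,\cdot)$. Hence degenerate utilities form a closed set of measure zero.

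**Framing.** A framing $c\in C$ induces a receiver prior $\ell(c)$. The *belief space* is $B=\ell(C)$. We take $B\subseteq\Delta^\circ$, so that Bayes' rule applies to every signal sent. We call $B$ *unconstrained* if $B=\Delta^\circ$, and *polyhedral* if $B=P\cap\Delta^\circ\neq\emptyset$ for a polytope $P\subseteq\Delta(\Omega)$. The optimal value is $\mathrm{OPT}=\sup_{\mu\in B}U^*(\mu)$.

**Simulation Error.** Let $d(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The sender sees a simulator $\hat\ell:C\to\Delta(\Omega)$. A map $\ell$ from $C$ onto $B$ is *consistent* with it if $d(\ell(c),\hat\ell(c))\le\varepsilon$ for all $c$.

**Definition 2 (Simulation loss).** For an instance and a belief space,

$$L(\varepsilon)=\sup_{C,\hat\ell}\ \inf_\sigma\ \sup_{\ell\text{ consistent}}\Big(\mathrm{OPT}-\mathbb E_{(c,\pi)\sim\sigma}U(\ell(c),\pi)\Big).$$

Here $\hat\ell$ ranges over simulators that admit a consistent map, and $\sigma$ over finite lotteries on framing–signaling pairs.

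**Lemma 1.**

(a) If $\mu\in B$ and $\pi$ is obedient for all $\nu\in\Delta^\circ$ with $d(\mu,\nu)\le2\varepsilon$, then $L(\varepsilon)\le\mathrm{OPT}-W(\pi)$.

(b) Suppose that for each $\mu\in B$ there is a random $\nu\in B$ with $d(\mu,\nu)\le\varepsilon$, such that $\mathbb E\,U(\nu,\pi)\le\mathrm{OPT}-\eta$ for every $\pi$. Then $L(\varepsilon)\ge\eta$.

*Proof.* (a) Choose a framing that some consistent map sends to $\mu$. Every consistent map sends it within $2\varepsilon$ of $\mu$.

(b) Take $C=B\times\mathbb N$ and $\hat\ell(\mu,i)=\mu$. Given $\sigma$, draw $\ell(\mu,i)$ from the law of $\nu$ for the finitely many framings that $\sigma$ uses, and put $\ell=\hat\ell$ elsewhere. Each realization is consistent, and the average loss is at least $\eta$. ∎

The sender need not know $B$ to approach the bound in (a). She can maximize $W(\pi)$ over framings $c$ and schemes that are obedient on the $\varepsilon$-ball around $\hat\ell(c)$. In (b) we mostly take $\nu$ to be

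$$\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\cdot(1/n,\dots,1/n).$$

Below, $K$ and $\kappa$ denote positive constants that may depend on the instance and on $B$, as may those in $O(\cdot)$ and $\Theta(\cdot)$.

## 3 The Effect of Simulation Error on Sender Utility

We first make the dealer's problem precise.

**Theorem 1 (Exponential precision).** For every $n\ge2$ there is an instance with $n$ states, $n(n+1)/2$ actions and utilities in $\{0,\frac13,\frac23,1\}$ with the following property. For $B=\Delta^\circ$ we have $\mathrm{OPT}=1$, and for all $\varepsilon\in(0,1)$,

$$L(\varepsilon)\ \ge\ \Big(1-\frac1n\Big)\Big(\frac\varepsilon n\Big)^{1/(n-1)}\ \ge\ 1-\frac{1+\ln(n/\varepsilon)}{n}.$$

*Proof.* The actions are the pairs $(i,j)$ with $1\le i\le j\le n$. Write $a_j=(j,j)$. Let $\mu_0$ be uniform and $u(a,j)=\mathbf 1[a=a_j]$. Give action $(i,j)$ the score $2x(j)-x(j+1)-x(i)$, where $x(n+1)=0$. The receiver's utility at a belief $x$ is $(1+\text{score})/3$.

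Let $w_j=e_1+\dots+e_j$. At $w_j$, the actions $(\cdot,j)$ score $1$ and all others score at most $0$. So $a_j$ is optimal there.

Each action $(i,j)$ is strictly optimal at $w_j-e_i/4$. If $i<j$, it scores $5/4$ and the other actions $(\cdot,j)$ score $1$. If $i=j$, these scores are $3/4$ and $1/2$. In both cases the remaining actions score at most $1/4$.

Take $\mu(j)\propto\delta^j$ with $0<\delta<1$, and put $\mu(n+1)=0$. In state $i$, recommend $a_j$ with probability $(\mu(j)-\mu(j+1))/\mu(i)$ for each $j\ge i$. The posterior after $a_j$ is proportional to $w_j$, so the scheme is obedient. Its value is at least $1-\delta$. Hence $\mathrm{OPT}=1$.

Now let $q$ be obedient for some $\nu\in\Delta^\circ$, and put $p_j=q(a_j|j)$. Comparing $a_j$ with $(i,j)$ gives $\nu(j)p_j\le\nu(i)q(a_j|i)$ for $i\le j$. Summing over $j$,

$$S_i:=\sum_{j\ge i}\nu(j)p_j\le\nu(i).$$

Since $S_i$ is nonincreasing, $S_i\le r_i:=\min_{j\le i}\nu(j)$. Summation by parts and the AM–GM inequality give

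$$
\begin{aligned}
\sum_ip_i\le\sum_i\frac{S_i-S_{i+1}}{r_i}
&=\frac{S_1}{r_1}+\sum_{i\ge2}S_i\Big(\frac1{r_i}-\frac1{r_{i-1}}\Big)\\
&\le n-\sum_{i\ge2}\frac{r_i}{r_{i-1}}\ \le\ n-(n-1)\,r_n^{1/(n-1)}.
\end{aligned}
$$

We have $W(q)=\frac1n\sum_ip_i$, and $r_n\ge\varepsilon/n$ when $\nu=\mu^\varepsilon$. Lemma 1(b) yields the first inequality. The second follows from $e^{-z}\ge1-z$. ∎

The effect does not depend on the optimum being unattained. Take $B=\{\mu:\min_\omega\mu(\omega)\ge2^{-n}\}$. The optimum is then attained in the interior of the simplex, and it is at least $1/2$ (take $\delta=1/2$). Since $\mu^\varepsilon\in B$, the sender still cannot guarantee more than $(1+\ln(n/\varepsilon))/n$. So even where the linear bound of [4] applies, its constant can be exponential in $n$.

## 4 Optimal Error Exponents

### 4.1 Layered Priors

Let $B=P\cap\Delta^\circ$ be polyhedral, and let $Q$ be the cone generated by $P$. Choose $\mu^t\in B$ and schemes $\pi^t$ obedient for $\mu^t$, with $W(\pi^t)\to\mathrm{OPT}$. Along a subsequence, $\pi^t\to\pi^*$. Then $W(\pi^*)=\mathrm{OPT}$, although $\pi^*$ need not be obedient for any prior in $B$. For $S\subseteq\Omega$, let $A(S)$ be the set of actions that $\pi^*$ recommends with positive probability at some state of $S$.

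**Definition 3 (Layering).** A *layering of depth $k$* is a partition of $\Omega$ into $\Omega_1\ne\emptyset$ and possibly empty sets $\Omega_2,\dots,\Omega_k$, together with nonnegative vectors $y^j,z^j_0,(z^j_a)_{a\in A}$ for each $j$, such that:

- $y^j$ has support $\Omega_j$, and $z^j_0,z^j_a$ are supported in $\Omega_1\cup\dots\cup\Omega_{j-1}$;
- $y^j+z_0^j\in Q$;
- each action $a$ is optimal at $x_a^j:=y^j\pi_a^*+z_a^j$.

It is *strict* if $g_a(x_a^k)>0$ for all $a\in A(\Omega)$.

Thus each layer makes $\pi^*$ obedient by borrowing mass from earlier layers. Any layering extends to a strict one with one more layer: append an empty layer with $z_0=0$, and let $z_a$ be a belief at which $a$ is strictly optimal.

We will repeatedly use the following step. Given vectors $p_a\ge0$ with $\sum_ap_a\le1$, their *completion* is the scheme $\pi$ that assigns the leftover probability in each state to a receiver-optimal action for that state. By superadditivity, for all beliefs $\mu,\nu$,

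$$g_a(\nu\pi_a)\ \ge\ g_a(\nu p_a)\ \ge\ g_a(\mu p_a)-\|(\nu-\mu)p_a\|_1.\tag{1}$$

**Lemma 2 (Depth bounds the loss).** Fix a strict layering of depth $k\ge2$. For each $\delta\in(0,1]$ there are $\mu\in B$ and a scheme $\pi$ such that:

- $\mu(\omega)=\Theta(\delta^{j-1})$ for $\omega\in\Omega_j$;
- $W(\pi)\ge\mathrm{OPT}-O(\delta)$;
- $\pi$ is obedient for every $\nu$ with $\|\nu-\mu\|_1\le\kappa\delta^{k-1}$.

Consequently $L(\varepsilon)=O(\varepsilon^{1/(k-1)})$.

*Proof.* We may assume $z_a^j=0$ for $a\notin A(\Omega)$. Put

$$Y=\sum_j\delta^{j-1}y^j,\qquad M=\sum_j\delta^{j-1}(y^j+z_0^j),\qquad X_a=\sum_j\delta^{j-1}x_a^j.$$

A state in $\Omega_i$ receives $z$-terms only from layers $j>i$. Hence, for some $K$,

$$Y\le M\le(1+K\delta)Y,\qquad X_a\ge Y\pi_a^*,\qquad\sum_aX_a\le(1+K\delta)Y.$$

Let $\mu=M/\|M\|_1\in B$ and $p_a=X_a/((1+K\delta)M)$. Then $\sum_ap_a\le1$ and $p_a\ge\pi_a^*/(1+K\delta)^2$. So the completion $\pi$ has value at least $\mathrm{OPT}-2K\delta$.

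For $a\in A(\Omega)$, superadditivity gives $g_a(X_a)\ge\delta^{k-1}g_a(x_a^k)$. Since $\|M\|_1=\Theta(1)$, we get $g_a(\mu p_a)\ge\kappa\delta^{k-1}$. For the other actions, $p_a=0$. Obedience follows from (1). Finally, apply Lemma 1(a) with $\kappa\delta^{k-1}=4\varepsilon$. ∎

**Lemma 3 (A next layer exists).** For each $S\subsetneq\Omega$ there are a nonzero $y\ge0$ supported outside $S$, and $z_0,z_a\ge0$ supported in $S$, such that $y+z_0\in Q$ and $g_a(y\pi_a^*+z_a)\ge0$ for all $a$.

*Proof.* Let $R$ be the projection that sets the coordinates in $S$ to zero. Let $y$ be a limit point of $y^t=R\mu^t/\|R\mu^t\|_1$. The cones $Q$ and $Q_a=\{x\ge0:g_a(x)\ge0\}$ are polyhedral, so their images under $R$ are closed. We have $y^t\in R(Q)$ and $y^t\pi_a^t\in R(Q_a)$. Therefore $y\in R(Q)$ and $y\pi_a^*\in R(Q_a)$, which is the claim. ∎

### 4.2 Nondegenerate Receivers

**Theorem 2 (The generic exponent).** Let $B=\Delta^\circ$ and $k=\min\{n,m\}$.

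(a) If the receiver is nondegenerate, then $L(\varepsilon)=O(\varepsilon^{1/(k-1)})$.

(b) For all $n,m\ge3$, there is a nonempty open set of instances $(\mu_0,u,v)$ on which $L(\varepsilon)\ge\kappa\,\varepsilon^{1/(k-1)}$ for all $\varepsilon\in(0,1)$.

*Proof of (a).* We build a strict layering of depth at most $k$ by charging each layer to both a state and an action. Here $Q$ is the nonnegative orthant, so we take $z_0^j=0$.

We proceed in rounds. Let $S$ be the set of states already placed, initially empty. We maintain two properties:

- every state $\omega$ with $A(\{\omega\})\subseteq A(S)$ lies in $S$;
- every action in $A(S)$ is strictly optimal at some vector supported in $S$.

If $S\ne\Omega$, take $y$ and $z_a$ from Lemma 3, and let $T$ be the support of $y$. By the first property, $N=A(T)\setminus A(S)$ is nonempty. Put

$$F=A(S)\cup N,\qquad S'=\{\omega:A(\{\omega\})\subseteq F\}.$$

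Then $S'\supseteq S\cup T$ and $A(S')=F$.

For $a\in N$, let $T_a=\{\omega\in T:\pi^*(a|\omega)>0\}$. Action $a$ is optimal at the nonzero vector $y\pi_a^*+z_a$, which is supported in $S\cup T_a$. By nondegeneracy and continuity, it is strictly optimal at some $w_a$ whose support is exactly $S\cup T_a$. Hence both properties hold for $S'$.

We now place the states of $S'\setminus S$. Throughout, $z_a=0$ for $a\notin F$.

*Case 1: $|T|=1$ or $|N|=1$.* We use one layer. First we arrange that $y\pi_a^*+z_a$ is a positive multiple of $w_a$ for each $a\in N$.

- If $|T|=1$, rescale each $w_a$ to agree with $y\pi_a^*$ on $T$.
- If $N=\{a\}$, redefine $y=w_a/\pi_a^*$ on $T_a$.

In either case, let $z_a$ be the restriction of $w_a$ to $S$. Next, extend $y$ to $S'\setminus(S\cup T)$ by positive values small enough to preserve these strict inequalities. Finally, for $a\in A(S)$, let $z_a$ be a large multiple of a vector supported in $S$ at which $a$ is strictly optimal.

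*Case 2: $|T|\ge2$ and $|N|\ge2$.* We use two layers. The first is $T$, with the vectors from Lemma 3. The second is the possibly empty set $S'\setminus(S\cup T)$, with $y=1$ on it. In the second layer, for $a\in F$, let $z_a$ be a large multiple of a vector supported in $S\cup T$ at which $a$ is strictly optimal.

In both cases, every action in $F$ satisfies its inequality strictly in the last layer of the round. So the final layering is strict. A round uses at most $\min\{|T|,|N|\}$ layers. The sets $T$ of different rounds are disjoint, and so are the sets $N$. The depth is therefore at most $k$. Pad it to $k$ with empty layers and apply Lemma 2. ∎

*Proof Sketch of (b).* The sender wants action $a_j$ in state $j$, and the receiver takes $a_j$ only if he puts constant weight on state $j-1$. A loss of $\lambda$ then forces $\nu(j)=O(\lambda)\,\nu(j-1)$ along a chain of $k$ states. The full proof is in Appendix A.2.

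### 4.3 Arbitrary Receivers and Constrained Belief Spaces

**Theorem 3 (Polyhedral belief spaces).** Let $B$ be polyhedral.

(a) Every instance has $L(\varepsilon)=O(\varepsilon^{1/n})$. If the receiver is nondegenerate, then $L(\varepsilon)=O(\varepsilon^{1/(n-1)})$.

(b) For all $m\ge n\ge3$, each of the two rates is attained by some instance of its class with $B=\Delta^\circ$.

*Proof of (a).* Iterating Lemma 3 gives a layering with at most $n$ layers, all nonempty. Pad it to a strict layering of depth $n+1$ and apply Lemma 2.

For a nondegenerate receiver we need a strict layering of depth $n$. Padding suffices unless there are already $n$ layers, in which case the last is a singleton $\{\omega\}$. We then choose $z_a^n$ anew for each $a\in A(\Omega)$.

- If $\pi^*(a|\omega)>0$, take a positive vector at which $a$ is strictly optimal. Scale it to agree with $y^n\pi_a^*$ at $\omega$, and use it as $x_a^n$.
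- Otherwise $x_a^j\ne0$ for some $j<n$. By nondegeneracy, $a$ is strictly optimal at a vector supported in $\Omega\setminus\{\omega\}$. Use that vector as $z_a^n$. ∎

Part (b) is proved in Appendix A.3.

In terms of states, degeneracy changes the exponent only from $1/(n-1)$ to $1/n$. In terms of actions its effect is much larger, because each *pair* of actions can now create a layer.

**Theorem 4 (Quadratic dependence on actions).** Let $B=\Delta^\circ$.

(a) Every instance has $L(\varepsilon)=O(\varepsilon^{1/(m^2-m+1)})$.

(b) For each integer $r\ge2$, there is an instance with $m=4r$ actions, $2r^2+3$ states and utilities in $\{0,1\}$, such that $L(\varepsilon)\ge\kappa\,\varepsilon^{8/m^2}$ for all $\varepsilon\in(0,1)$.

*Proof.* See Appendix A.4.

The model of [4] allows any convex belief space. At that level of generality there is no common rate.

**Proposition 1.** There is a nondegenerate instance with $n=m=3$ with the following property. For every function $\varphi$ with $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$, there is a closed convex set whose full-support part $B$ gives $L(\varepsilon)\ge\varphi(\varepsilon)$ for all small $\varepsilon$.

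*Proof.* See Appendix A.5.

## 5 Simulating Odds and Pairwise Comparisons

The lower bounds arise because total variation does not control ratios of small probabilities. We now consider two metrics on $\Delta^\circ$ that are sensitive to such ratios:

$$d_{\rm odds}(\mu,\nu)=\max_{i,j}\ln\frac{\nu(i)\mu(j)}{\nu(j)\mu(i)},\qquad d_{\rm pair}(\mu,\nu)=\max_{i,j}\Big|\frac{\mu(i)}{\mu(i)+\mu(j)}-\frac{\nu(i)}{\nu(i)+\nu(j)}\Big|.$$

The second is the error in Bradley–Terry comparison probabilities [3], the model that [4] fits to its human subjects. Define $L_{\rm odds}$ and $L_{\rm pair}$ as in Definition 2, with simulators taking values in $\Delta^\circ$. Lemma 1(a) still holds, as it uses only the triangle inequality.

**Theorem 5 (A global linear bound).** Let the receiver be nondegenerate. There is $\gamma>0$, depending only on $v$, such that for all $\mu\in\Delta^\circ$ and $\varepsilon>0$, some scheme $\pi$ with $W(\pi)\ge U^*(\mu)-\varepsilon/\gamma$ is obedient for every $\nu$ with $d_{\rm odds}(\mu,\nu)\le\varepsilon$. Hence $L_{\rm odds}(\varepsilon)\le2\varepsilon/\gamma$ for every nonempty $B\subseteq\Delta^\circ$.

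*Proof.* Each cone $Q_a=\{x\ge0:g_a(x)\ge0\}$ is generated by finitely many beliefs $r$. For each such $r$, nondegeneracy and rescaling give $w$ with $0\le w\le r$ and $g_a(w)>0$. Let $\gamma$ be the least of these finitely many margins. Taking nonnegative combinations, each $x\in Q_a$ has a vector $w$ with $0\le w\le x$ and $g_a(w)\ge\gamma\|x\|_1$.

Put $\delta=\varepsilon/\gamma$. If $\delta\ge1$, always recommending a receiver-optimal action suffices. Otherwise let $q$ be an optimal obedient scheme for $\mu$. Take $w_a$ as above for $x_a=\mu q_a$, and put

$$p_a=\big((1-\delta)x_a+\delta w_a\big)/\mu.$$

Then $(1-\delta)q_a\le p_a\le q_a$ and $g_a(\mu p_a)\ge\varepsilon\|x_a\|_1$.

If $d_{\rm odds}(\mu,\nu)\le\varepsilon$, some positive multiple $\nu'$ of $\nu$ satisfies $e^{-\varepsilon}\mu\le\nu'\le\mu$. So $\|(\nu'-\mu)p_a\|_1\le\varepsilon\|x_a\|_1$, which gives $g_a(\nu p_a)\ge0$. The completion of $p$ is the required scheme. The last claim follows from Lemma 1(a). ∎

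**Corollary 1.** If the receiver is nondegenerate and $B$ is polyhedral, then $L_{\rm pair}(\varepsilon)=O(\sqrt\varepsilon)$.

*Proof.* Take a layering with nonempty layers from Lemma 3, and append one empty layer to make it strict. Let $\mu$ be the prior from Lemma 2 with $\delta=\sqrt\varepsilon$, so that $U^*(\mu)\ge\mathrm{OPT}-O(\delta)$.

For two states in the same or adjacent layers, the comparison probability lies in $[\kappa\delta,1-\kappa\delta]$. If $d_{\rm pair}(\mu,\nu)\le2\varepsilon$ and $\varepsilon$ is small, their log-odds therefore change by $O(\varepsilon/\delta)$. Any two states are joined by at most $n$ such pairs, so $d_{\rm odds}(\mu,\nu)=O(\sqrt\varepsilon)$. Apply Theorem 5 and Lemma 1(a). ∎

## 6 Discussion

Joint design is stable near any fixed interior prior, but optimizing the framing can lead the sender to priors where that stability is weakest. To guarantee a loss of $\delta$ for a generic receiver and an unconstrained belief space, total variation accuracy of order $\delta^{\min\{n,m\}-1}$ is sufficient. For $n,m\ge3$ it is also necessary in the worst case. A simulator intended for this use should therefore be validated on the relative odds of unlikely states, and not only on the belief vector.

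Our lower bounds concern adversarial errors, and make no claim about the errors of any particular language model. Two quantitative questions remain open: the constant in front of $m^2$ in Theorem 4, and whether the exponent in Corollary 1 is optimal.

## A Omitted Proofs in Section 4

### A.1 A Chain Lemma

**Lemma 4.** Suppose that:

1. Each state $j$ has a unique sender-optimal action $t(j)$, called its *target*.
2. Each $t(j)$ is optimal at some $w_j\ge0$ supported in $\{1,\dots,j\}$ with $w_j(j)=1$.
3. There are $H\ge1$ and a nonempty interval $J\subseteq\{2,\dots,n\}$ such that, for each $j\in J$, we have $t(j)\ne t(j-1)$, and every $x\ge0$ at which $t(j)$ is optimal satisfies
$$x(j)\le H\Big(x(j-1)+\sum_{i\in J,\,i>j}x(i)\Big).$$

Let $V=\sum_j\mu_0(j)u(t(j),j)$ be the first-best value. Then the following hold, with $K$ depending only on the instance.

(a) $U^*(\mu)\to V$ as $\max_{j\ge2}\mu(j)/\mu(j-1)\to0$.

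(b) If $\nu\in\Delta^\circ$ and $\lambda:=V-U(\nu,\pi)\le1/K$, then $\nu(j)\le K\lambda\,\nu(j-1)$ for all $j\in J$.

(c) For $B=\Delta^\circ$ and $\varepsilon\in(0,1)$, we have $L(\varepsilon)\ge(\varepsilon/n)^{1/|J|}/K$.

*Proof.* (a) Let $p_a=\sum_{j:t(j)=a}\mu(j)w_j/\mu$. Then $g_a(\mu p_a)\ge0$ and $p_{t(j)}(j)\ge1$, and every coordinate of $\sum_ap_a$ tends to $1$. Divide by the largest coordinate and take the completion.

(b) Let $\beta>0$ be the minimum of $\mu_0(j)(u(t(j),j)-u(a,j))$ over all $j$ and $a\ne t(j)$. Put $K=16H^2/\beta$ and $\eta=\lambda/\beta\le1/(16H^2)$. The action rule $q$ has $q(t(j)|j)\ge1-\eta$ for all $j$. Hence $q(t(j)|j-1)\le\eta$ for $j\in J$. Condition 3 at $x=\nu q_{t(j)}$ gives

$$(1-\eta)\nu(j)\le H\eta\,\nu(j-1)+H\sum_{i\in J,\,i>j}\nu(i).$$

We show $\nu(j)\le2H\eta\,\nu(j-1)$ by downward induction on $j\in J$. The induction hypothesis bounds the last sum by a geometric series, which is at most $4H\eta\,\nu(j)$. Since $1-\eta-4H^2\eta\ge1/2$, the claim follows. Finally, $2H\eta\le K\lambda$.

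(c) By (a), $\mathrm{OPT}=V$. For $\nu=\mu^\varepsilon$ and any $\pi$, part (b) shows that either $\lambda>1/K$ or $\varepsilon/n\le(K\lambda)^{|J|}$. Apply Lemma 1(b). ∎

In all constructions below, $\mu_0$ is uniform and $u(a,j)=\mathbf 1[a=t(j)]$.

### A.2 Proof of Theorem 2(b)

We specify the receiver's expected utilities as affine functions of his belief $x$. A common positive affine rescaling puts them in $[0,1]$. Actions $a_1,\dots,a_k$ have utilities

$$s_1=0,\qquad s_j=2x(j-1)-1\quad(3\le j\le k),\qquad s_2=\tfrac12s_3+h(x),$$

where $h(x)=(4x(1)-1)/8$. The other $m-k$ actions are indexed by distinct numbers $\tau\in(0,\frac12)$ and have utilities $2\tau(x(k)-\frac12)-\tau^2$. The targets are $t(j)=a_j$ for $j\le k$, and $t(j)=a_1$ for $j>k$.

Each action is strictly optimal at the beliefs listed below.

| Action | Belief | Its utility | All other utilities |
|---|---|---|---|
| $a_1$ | $e_1$, or $e_j$ with $j>k$ | $0$ | negative |
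| $a_2$ | $(e_1+e_2)/2$ | $1/8$ | at most $0$ |
| $a_j$, $j\ge3$ | $e_{j-1}$ | $1$ | at most $1/2$ |
| $\tau$ | $(\frac12+\tau)e_k+(\frac12-\tau)e_1$ | $\tau^2$ | less than $\tau^2$ |

This also verifies condition 2 of Lemma 4: for $3\le j\le k$, add a little mass on state $j$ to $e_{j-1}$ and rescale.

If $a_j$ with $j\ge3$ is optimal at a belief $x$, then $s_j\ge0$, so $x(j-1)\ge1/2$. If $a_2$ is optimal, then $s_2\ge(s_1+s_3)/2$, so $h(x)\ge0$ and $x(1)\ge1/4$.

Under a sufficiently small perturbation of $(\mu_0,u,v)$, the targets and the strict optimality statements are unchanged, and the last two bounds still give $x(j-1)\ge1/5$. Hence Lemma 4 applies throughout a neighborhood of the instance, with $J=\{2,\dots,k\}$ and $H=5$. Part (c) of that lemma finishes the proof. ∎

### A.3 Proof of Theorem 3(b)

The open set in Theorem 2(b) contains nondegenerate instances, which settles the nondegenerate rate.

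For the rate $\varepsilon^{1/n}$, take the unperturbed instance of Appendix A.2 with $k=n$, but set $h(x)=x(n)/4$. All rows of the table except the second remain valid. Action $a_2$ is now strictly optimal at $(e_2+e_n)/2$. At $(e_1+e_2)/2$ it is optimal, tied with $a_1$ and $a_3$.

Optimality of $a_2$ requires $s_2\ge\max\{0,s_3\}$. In homogeneous form, this reads

$$\Big|x(2)-\sum_{i\ne2}x(i)\Big|\le\frac{x(n)}2.\tag{2}$$

So Lemma 4 applies with $J=\{2,\dots,n\}$ and $H=2$, and $\mathrm{OPT}=1$.

Fix $\mu\in\Delta^\circ$ and $\varepsilon\in(0,1)$. Let $T$ be uniform on $[0,1]$, and put

$$\nu_T=(1-\varepsilon)\mu+\varepsilon\big(Te_2+(1-T)e_1\big).$$

Since $n\ge3$, the number $p=\nu_T(n)$ does not depend on $T$. Fix any scheme $\pi$, and let $\lambda=\mathbb E[1-U(\nu_T,\pi)]$. By Lemma 1(b), it suffices to show $\lambda\ge\kappa\varepsilon^{1/n}$. We may therefore assume $2\lambda\le1/K$ and $\eta:=2n\lambda\le1/4$.

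By Markov's inequality, the set $G$ of values of $T$ with loss at most $2\lambda$ has probability at least $1/2$. Lemma 4(b), applied at any $T\in G$, gives $p\le(2K\lambda)^{n-1}$. Let $E_T$ be the set of signals after which the receiver plays $a_2$. For $T\in G$,

$$\pi(E_T|2)\ge1-\eta,\qquad\pi(E_T|n)\le\eta.$$

For a signal $s$, substitute $x=\nu_T\,\pi(s|\cdot)$ into (2). The expression inside the absolute value is affine in $T$, with slope $\varepsilon(\pi(s|1)+\pi(s|2))$. The right side is the constant $p\,\pi(s|n)/2$. Therefore

$$\pi(s|2)\Pr[s\in E_T]\le p\,\pi(s|n)/\varepsilon.$$

Fix $T_0\in G$. For every $T\in G$ we have $\pi(E_T\cap E_{T_0}|2)\ge1-2\eta\ge1/2$. Summing the last display over $s\in E_{T_0}$ gives

$$\frac14\le\mathbb E\,\pi(E_T\cap E_{T_0}|2)\le\frac{p\eta}{\varepsilon}\le\frac{2n(2K)^{n-1}\lambda^n}{\varepsilon}.$$

Hence $\lambda\ge\kappa\varepsilon^{1/n}$. ∎

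### A.4 Proof of Theorem 4

**Upper bound.** Let $\mu^t,\pi^t,\pi^*$ be as in Section 4.1, and put $N=m(m-1)$. For small $\delta>0$ and $(\omega,b)\in\Omega\times A$, define the action distribution

$$\rho^{\omega,b}=(1-\delta)\pi^*(\cdot|\omega)+\delta e_b.$$

Let $G(\delta)$ be the matrix with a row for each ordered pair $a\ne a'$, a column for each $(\omega,b)$, and entries $\rho^{\omega,b}(a)(v(a,\omega)-v(a',\omega))$. It has $N$ rows, and its entries are affine in $\delta$.

A distribution $\alpha$ on $\Omega\times A$ whose marginal $\mu$ on $\Omega$ has full support defines a scheme

$$\pi(\cdot|\omega)=\sum_b\frac{\alpha(\omega,b)}{\mu(\omega)}\,\rho^{\omega,b}.$$

This scheme satisfies $\pi\ge(1-\delta)\pi^*$, and it is obedient for $\mu$ exactly when $G(\delta)\alpha\ge0$. For large $t$ we have $\pi^t\ge(1-\delta)\pi^*$. So $(\mu^t,\pi^t)$ arises in this way, from

$$\alpha(\omega,b)=\mu^t(\omega)\big(\pi^t(b|\omega)-(1-\delta)\pi^*(b|\omega)\big)/\delta.$$

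Thus, for each $\omega$, the pointed cone $\{\alpha\ge0:G(\delta)\alpha\ge0\}$ has an extreme ray with positive mass on $\omega$.

An extreme ray with $s$ nonzero coordinates spans the kernel of some $(s-1)\times s$ submatrix of $G(\delta)$ of rank $s-1$. By Cramer's rule, those coordinates are proportional to the absolute values of its maximal minors, where the empty minor is $1$. The minors come from a fixed finite list of polynomials in $\delta$ of degree at most $N$. For small $\delta$, each nonzero polynomial in this list has absolute value between $\kappa\delta^N$ and $K$.

Normalize one such ray for each state to have total mass $1$, and average them. This gives a prior $\mu$ with $\theta:=\min_\omega\mu(\omega)\ge\kappa'\delta^N$ for a constant $\kappa'>0$, and an obedient scheme $\pi$ with $W(\pi)\ge(1-\delta)\mathrm{OPT}$.

Choose $D>0$ and beliefs $w_a$ with $g_a(w_a)\ge D$. Put

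$$p_a=(1-\delta)\pi_a+\frac{\delta\theta}{m}\cdot\frac{w_a}{\mu}.$$

Then $\sum_ap_a\le1$ and $g_a(\mu p_a)\ge\delta\theta D/m$. By (1), the completion is obedient within $\ell_1$ distance $\kappa'D\delta^{N+1}/m$ of $\mu$. Its value is at least $\mathrm{OPT}-2\delta$. Lemma 1(a) gives $L(\varepsilon)=O(\varepsilon^{1/(N+1)})$.

**Lower bound.** Split the $4r$ actions into two groups. Each group has $r$ *candidates* and $r$ *rivals*. There are $R=2r^2$ pairs consisting of a candidate and a rival from the same group. List them as $(a_j,b_j)$ for $j=1,\dots,R$, alternating between the groups. Let $F_j$ consist of $a_j$ and all rivals in its group other than $b_j$.

We describe a state by the set of actions that give the receiver utility $1$. The other actions give $0$. The states, in order, are:

- two *group states*, whose sets are the two groups;
- states $\omega_0,\dots,\omega_R$, where $\omega_j$ has the set $\{b_j\}\cup F_{j+1}$, with $b_0$ and $F_{R+1}$ omitted.

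The target of a group state is any action in its group. The target of $\omega_0$ is a rival in $F_1$, which exists because $r\ge2$. These three targets are receiver-optimal in their own states. For $j\ge1$, the target of $\omega_j$ is $a_j$.

Adding enough mass on a group state makes every action of that group beat every action of the other, and does not change comparisons within the group. So we may check optimality within a group. Within the group of pair $j$, state $\omega_j$ rewards only $b_j$, and state $\omega_{j-1}$ rewards exactly $F_j$. This has three consequences.

- Rival $b_j$ is strictly best at $\omega_j$.
- For a candidate $a$, put unit mass on $\omega_{j-1}$ for each of the $r$ indices with $a_j=a$. Then $a$ earns $r$, each rival earns $r-1$, and the other candidates earn $0$. So every action is strictly optimal somewhere.
- With unit mass on each of $\omega_{j-1}$ and $\omega_j$, action $a_j$ ties for best. This verifies condition 2 of Lemma 4.

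Action $a_j$ earns more than $b_j$ only at $\omega_{j-1}$. Indeed, the two tie at the group states, and an advantage at $\omega_i$ requires $a_{i+1}=a_j$ and $b_{i+1}=b_j$. At $\omega_j$, action $b_j$ earns $1$ and $a_j$ earns $0$. Hence optimality of $a_j$ at $x$ implies $x(\omega_j)\le x(\omega_{j-1})$.

Consecutive targets among $\omega_0,\dots,\omega_R$ differ. So condition 3 holds with $H=1$ on the interval $\omega_1,\dots,\omega_R$, whose length is $R=m^2/8$. Apply Lemma 4(c). ∎

### A.5 Proof of Proposition 1

Take a nondegenerate instance with $n=m=3$ from the neighborhood in Appendix A.2, and let $K$ be its constant in Lemma 4. Choose $\frac14\ge\theta_1>\theta_2>\cdots$ tending to $0$, such that $\varphi(\varepsilon)\le1/(K(r+2))$ whenever $\varepsilon\le3\theta_r$. Let

$$B=\{\mu\in\Delta^\circ:\ \mu(2)\le r\mu(3)+\theta_r\text{ for all integers }r\ge1\}.$$

This is the full-support part of a closed convex set, and it contains the uniform prior.

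The prior $(1-\theta_r-\theta_r/r,\ \theta_r,\ \theta_r/r)$ also lies in $B$. It satisfies constraint $r'\le r$ because $\theta_r\le\theta_{r'}$, and constraint $r'>r$ because $\theta_r\le r'\theta_r/r$. Letting $r\to\infty$, Lemma 4(a) gives $\mathrm{OPT}=V$.

Now let $3\theta_{r+1}\le\varepsilon\le3\theta_r$ and $\mu\in B$. Then $\nu=\mu^\varepsilon$ lies in $B$, and $\nu(3)\ge\theta_{r+1}$. Constraint $r+1$ gives $\nu(2)\le(r+2)\nu(3)$. By Lemma 4(b) with $j=3$, every scheme loses at least $1/(K(r+2))\ge\varphi(\varepsilon)$ at $\nu$. These intervals cover $(0,3\theta_1]$, so Lemma 1(b) completes the proof. ∎
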